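# Sieve Bias and the Quantile Grid in Quantile Regression with Normal Errors in the Dependent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve maximum-likelihood estimator of Hausman, Luo and Palmer (2016) corrects quantile regression for errors in the dependent variable by fitting a step function on $J$ equal quantile cells. Such a function can lie within $O(1/J)$ of the true coefficients, but the likelihood need not select it. Suppose the design is saturated, the conditional quantile functions are bi-Lipschitz, and the error law is a known finite normal mixture. We show that the population maximizer then takes only order $\sqrt J$ distinct values, and that its bias has exact order $J^{-1/2}$. For any grid whose end cells are not too short, the bias has the order of the grid's mesh on the arcsine scale. Knots at $\sin^2(\pi j/2J)$ therefore restore the rate $1/J$. The same bias rates hold in location-scale models with finitely supported regressors and known normal errors. They also hold for the sample estimator when the grid is refined slowly. In finite saturated designs with normal errors, the bias on the equal grid remains at least $J^{-1/2-o(1)}$ if the error variance is estimated or, under a curvature condition, if linear splines replace steps.

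**Keywords:** Measurement Error, Quantile Regression, Sieve Bias, Chebyshev-Type Quadrature

## 1. Introduction

Classical measurement error in the dependent variable biases the quantile regression estimator of Koenker and Bassett (1978). Hausman, Luo and Palmer (2016, henceforth HLP) address this by maximizing a mixture likelihood over coefficient functions that are constant on $J$ equal cells of the quantile range. Anyone who uses their estimator must choose this grid. We ask what the estimator converges to on a given grid, and how far that limit is from the truth.

The natural guess is $1/J$, the distance from the true coefficient function to the sieve. But the likelihood does not project in that distance, and in an ill-posed problem the two projections can be far apart. The distribution theory in HLP, in its published version (Hausman et al., 2021), and in the extension by Su (2026) concerns ordinary smooth errors. HLP's weighted least squares algorithm, simulations and application use normal errors or finite normal mixtures. That is the case we study.

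The answer depends on one number, the *resolution* $m$ of the grid, defined as the reciprocal of its mesh on the arcsine scale. Consider a saturated design with a known error law, bi-Lipschitz conditional quantiles, and end cells that are not too short. Theorem 1 shows that the population maximizer has order $m$ distinct values and bias of exact order $1/m$. For the two main grids, the orders are as follows.

| Knots | Distinct values | Bias | $-\log$ of Kullback–Leibler error |
|---|---|---|---|
| $\tau_j=j/J$ | $\sqrt J$ | $J^{-1/2}$ | $\sqrt J\log J$ |
| $\tau_j=\sin^2(\pi j/2J)$ | $J$ | $J^{-1}$ | $J\log J$ |

On the equal grid, almost all neighboring coefficient vectors are exactly tied, even with infinitely many observations. The cosine grid costs no more to use, since it only changes the mixture weights.

The intuition is that, under normal errors, maximizing the likelihood is close to matching as many moments of the latent outcome as possible. A polynomial of degree $N$ resolves distances of order $1/N$ in the middle of an interval and $1/N^2$ at its ends. An end cell of mass $1/J$ therefore limits the match to about $\sqrt J$ moments. At the optimum, the interior fitted values are critical points of a function that behaves like a polynomial of that degree. A restriction that binds at the extreme quantiles thus forces ties throughout the distribution.

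Theorem 2 extends the bias rates to location-scale models with known normal errors and any finite design. Theorem 3 proves nearly the same lower bound in finite saturated designs when a normal error variance is estimated. Under a curvature condition it also covers piecewise-linear sieves, the kind used by Hausman et al. (2021), on equal grids. Theorem 4 treats the sample estimator. We do not prove a lower bound on the bias for general non-saturated designs.

Our arguments draw on two literatures. The first is equal-weight quadrature. Bernstein (1937) showed that degree $N$ requires order $N^2$ nodes for the uniform law, and Gilboa and Peled (2017) found the corresponding order for all doubling weights. Gautschi and Yanagiwara (1974) and Anderson and Gautschi (1975) found repeated nodes in optimal equal-weight formulas. This is the closest antecedent of our ties. Our quadrature construction adapts the topological method of Bondarenko, Radchenko and Viazovska (2013), which Ehler et al. (2021) extended to prescribed weights.

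The second literature concerns normal mixtures with free weights. Wu and Yang (2020) compare mixtures through their moments, and Ma, Wu and Yang (2024) obtain the best approximation rates. Polyanskiy and Wu (2020) bound the number of atoms of the nonparametric MLE by applying Jensen's formula to the gradient function of Lindsay (1983). We borrow that device. Their sparsity comes from the finiteness of the sample, whereas ours comes from the prescribed weights and persists in the population. To our knowledge, the number of ties and the resulting bias of the likelihood maximizer have not been determined before.

Section 2 sets out the model and conditions. Section 3 studies the population maximizer, Section 4 studies the sample estimator, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** $\mathcal P_N$ is the set of real polynomials of degree at most $N$, and $T_k$ is the Chebyshev polynomial of degree $k$. For a polynomial, $\|p\|_I=\max_I|p|$ and $\|p\|=\|p\|_{[-1,1]}$. For functions of $\tau$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the norms on $[0,1]$. The constants $c,C>0$ may change from line to line. They may depend on the model but never on the grid or the sample size. We write $a\asymp b$ if $cb\le a\le Cb$.

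## 2. Model and Sieve

We observe i.i.d. copies of $(x,y)$, where $x$ is a row vector in $\mathbb R^d$ with support $\mathcal X$ and

$$y=x\beta_0(u)+\varepsilon .$$

Here $u\sim U[0,1]$, the error $\varepsilon$ has density $f$, and $x,u,\varepsilon$ are independent. A coefficient function $\beta$ implies the conditional density $g(y|x,\beta)=\int_0^1f(y-x\beta(u))\,du$. Define

$$K(\beta)=\mathbb E\log\frac{g(y|x,\beta_0)}{g(y|x,\beta)},$$

and let $K_n$ be the same expression with the sample average $\mathbb E_n$. Minimizing $K_n$ is the same as maximizing the likelihood.

**Definition 1 (Sieve Space).** Fix $R>0$ and a grid $0=\tau_0<\dots<\tau_J=1$. The sieve $\Omega$ consists of the functions $\beta$ that are constant on each cell and for which $x\beta(\cdot)$ is nondecreasing, with values in $[-R,R]$, for every $x\in\mathcal X$. We write $\beta_J$ for any minimizer of $K$ over $\Omega$, and $\widehat\beta$ for any minimizer of $K_n$. We call $\beta_J-\beta_0$ the *bias*.

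**Example 1.** Let $x$ consist of a constant and a treatment dummy, and let $\beta_0$ be linear in $\tau$. The latent outcome is then uniform in each treatment arm, say on $[-1,1]$ after rescaling. On the equal grid, the closest step function puts mass $1/J$ at each cell midpoint. Its variance is too small by $1/(3J^2)$, and the likelihood detects this. A step function that matches many moments fits the observed density far better, even if it is farther from the true quantile function. By Bernstein's theorem, at most order $\sqrt J$ moments can be matched.

### 2.1. Regularity Conditions

*Condition C1 (Properties of $x$ and $\beta_0$).* The set $\mathcal X$ is compact, $\mathbb E[x'x]$ is nonsingular, and $\sup_{x,\tau}|x\beta_0(\tau)|<R$. For all $x\in\mathcal X$ and $\tau'\le\tau$,

$$c(\tau-\tau')\le x\beta_0(\tau)-x\beta_0(\tau')\le C(\tau-\tau').$$

*Condition C2 (Properties of the Error).* The density $f$ is a known finite mixture of normal densities and has mean zero.

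**Definition 2 (Resolution).** Let $\vartheta(\tau)=\frac2\pi\arcsin\sqrt\tau$. The resolution $m$ of the grid is given by

$$\frac1m=\max_j\,\{\vartheta(\tau_j)-\vartheta(\tau_{j-1})\}.$$

Every grid has $m\le J$, with equality only for the *cosine grid* $\tau_j=\sin^2(\pi j/2J)$. The equal grid has $m=\pi/(2\arcsin J^{-1/2})\sim\frac\pi2\sqrt J$. For the sizes that HLP use, $J=9$ and $J=33$, this is about $4.6$ and $9.0$.

*Condition C3 (End Cells).* Both $\tau_1$ and $1-\tau_{J-1}$ are at least $m^{-3}$.

The equal and cosine grids both satisfy C3.

*Condition C4 (Saturated Design).* There are linearly independent vectors $z_1,\dots,z_d$ such that every $x\in\mathcal X$ is a positive multiple of some $z_i$.

Condition C4 covers a binary treatment, fully interacted discrete regressors, and a single positive continuous regressor without an intercept. Under C4 and on the equal grid, $\Omega$ is HLP's space of co-monotone step functions, written in the basis $z_1,\dots,z_d$.

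## 3. Population Maximum Likelihood

### 3.1. Saturated Designs

Under C4, the functions $z_i\beta(\cdot)$ vary independently of one another, and $K$ is a weighted sum of $d$ terms, one for each. After an affine change of variables, each term comes from the *scalar model*

$$y=s\,q_0(u)+\varepsilon .\tag{3.1}$$

Here $s$ is observed and lies in a compact set $\mathcal S\subset(0,\infty)$, and $q_0$ is an increasing bi-Lipschitz map of $[0,1]$ onto $[-1,1]$. The sieve becomes the set $\mathcal Q$ of nondecreasing step functions on the grid with values in a compact interval $B$. The interior of $B$ contains $[-1,1]$.

For a probability measure $\mu$ on $B$, let $F_\mu$ be its distribution function and let $g_\mu(y|s)=\int f(y-st)\,d\mu(t)$. Let $\mu_q$ be the law of $q(u)$, and write $\mu_0,F_0,g_0$ at the truth. Put

$$K(\mu)=\mathbb E\log(g_0/g_\mu),\qquad K(q)=K(\mu_q),\qquad K^*=\min_{q\in\mathcal Q}K(q).$$

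Lemmas 1–7 concern this scalar model under C2 and C3, for sufficiently large $N$ and $m$. Their constants are uniform over the distribution of $s$ on $\mathcal S$.

**Lemma 1 (Likelihood and Moments).**

1. *If $K(\mu)\le N^{-4N}$, then $|\int p\,d(\mu-\mu_0)|\le N^{-N/2}\|p\|$ for all $p\in\mathcal P_N$.*
2. *If $\mu$ and $\mu'$ have the same first $N$ moments, then $|K(\mu)-K(\mu')|\le N^{-N/3}$.*

The next lemma explains why the arcsine scale is the relevant one.

**Lemma 2 (Arcsine Bound).** *If $K(\mu)\le N^{-4N}$, then $\sup_t|\vartheta(F_\mu(t))-\vartheta(F_0(t))|\le C/N$.*

**Lemma 3 (Approximation Error).** *Some $q\in\mathcal Q$ with values in $[-1,1]$ matches the first $\lfloor cm\rfloor$ moments of $\mu_0$. Moreover, $m^{-Cm}\le K^*\le m^{-cm}$.*

**Lemma 4 (Uniform Bound).** *Fix $a>0$. If $q\in\mathcal Q$ and $K(q)\le m^{-am}$, then $\|q-q_0\|_\infty\le C_a/m$.*

**Lemma 5 (Ties).** *Every minimizer of $K$ over $\mathcal Q$ takes between $cm$ and $Cm$ distinct values.*

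*Proofs.* Appendix A.2. □

**Theorem 1 (Bias and Resolution).** *Assume C1–C4. For every grid with sufficiently large $m$, every population maximizer $\beta_J$ has the following properties:*

1. $m^{-Cm}\le K(\beta_J)\le m^{-cm}$;
2. *$\beta_J$ takes between $cm$ and $Cm$ distinct values;*
3. $c/m\le\|\beta_J-\beta_0\|_1\le\|\beta_J-\beta_0\|_\infty\le C/m$.

*In particular, the bias has exact order $J^{-1/2}$ on the equal grid and $J^{-1}$ on the cosine grid.*

*Proof.* Appendix A.2. □

*Remark.* No step function with $J$ pieces has error of smaller order than $1/J$, so the cosine grid is optimal in order. By part 2, the lower bound also applies to each individual coefficient whose derivative is bounded below by a positive constant.

### 3.2. Designs That Are Not Saturated

Without C4 the likelihood does not separate across design points. We can still analyze the following class of models.

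*Condition C5 (Location-Scale Model).* $\beta_0(\tau)=\beta_L+\beta_S\,q_0(\tau)$, where $\beta_L,\beta_S\in\mathbb R^d$ and $q_0$ increases from $-1$ to $1$.

This restricts only the truth. The likelihood is still maximized over all of $\Omega$.

*Condition C6 (Isolated Largest Scale).* There are $\bar s>0$ and $\rho<1$ such that $x\beta_S=\bar s$ with positive probability, and $x\beta_S\le\rho\bar s$ otherwise.

Under C1 and C5, every finite design satisfies C6. Continuous regressors are also allowed if they affect only the location.

We first show that even an approximate minimizer in the scalar model has bias of order $1/m$.

**Lemma 6 (Near-Minimizers).** *Fix $\kappa>0$. Every $q\in\mathcal Q$ with $K(q)\le(1+e^{-\kappa m})K^*$ satisfies $\|q-q_0\|_1\ge c_\kappa/m$.*

We then show that the design points with the largest scale dominate the objective. Let $K_s$ denote the scalar objective when the scale is the constant $s$.

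**Lemma 7 (Dominance of the Largest Scale).** *Let $f$ be normal, fix $\bar s\in\mathcal S$ and $\rho<1$, and let $q^*$ minimize $K_{\bar s}$ over $\mathcal Q$. There is $\kappa>0$ such that $K_s(q^*)\le e^{-\kappa m}K_{\bar s}(q^*)$ for all $s\in\mathcal S$ with $s\le\rho\bar s$.*

**Theorem 2 (Location-Scale Models).** *Assume C1–C3 and C5, and let $m$ be sufficiently large.*

1. *Every $\beta_J$ satisfies $m^{-Cm}\le K(\beta_J)\le m^{-cm}$ and $\|\beta_J-\beta_0\|_\infty\le C/m$.*
2. *If in addition $f$ is normal and C6 holds, then $\|\beta_J-\beta_0\|_1\ge c/m$.*

*Proofs.* Appendix A.3. □

*Remark.* HLP's algorithm sorts the coefficient vectors after maximizing the likelihood. On the equal grid, the lower bounds on the bias in Theorems 1 and 2 also hold if monotonicity is dropped from $\Omega$ and the cells are then put in any order. Indeed, the proofs apply to the increasing rearrangement of $x\beta_J(\cdot)$, which is at least as close to $x\beta_0(\cdot)$ as any other ordering (Chernozhukov et al., 2009).

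### 3.3. Estimated Variance and Linear Splines

One might hope that a free error variance would absorb the discretization error, or that a smoother sieve would avoid it. In the setting below, neither improves the exponent. This holds although linear splines approximate a $C^2$ function to within $O(J^{-2})$.

**Theorem 3 (Estimated Variance and Linear Splines).** *Assume C1, and let $\mathcal X$ consist of $d$ points. Let $\varepsilon\sim\mathcal N(0,\sigma_0^2)$, and let $\Sigma\subset(0,\infty)$ be a compact set containing $\sigma_0$. On the equal grid, let $(\beta_J,\sigma_J)$ maximize the population likelihood over $\sigma\in\Sigma$ and over one of the following sieves:*

* *the step functions of Definition 1;*
* *the continuous functions that are linear on each cell and obey the same constraints. In this case assume that, for each $x\in\mathcal X$, the function $x\beta_0$ is $C^2$ near $0$ and $x\beta_0''(0)\ne0$.*

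*Then for every $\alpha>0$ and all sufficiently large $J$, the function $\beta_J$ has at most $J^{1/2+\alpha}$ jumps (first sieve) or nonconstant pieces (second sieve), and*

$$\|\beta_J-\beta_0\|_1\ge J^{-1/2-\alpha}.$$

*Proof.* Appendix A.4. □

## 4. Sieve Estimation

We return to the step sieve with a known error law. The population results describe $\widehat\beta$ as long as the sampling error in the likelihood is small relative to $K(\beta_J)$.

**Lemma 8 (Uniform Convergence).** *Under C1 and C2, $\sup|K_n(\beta)-K(\beta)|=O_p(n^{-1/2})$, where the supremum is over all grids and all $\beta\in\Omega$.*

**Theorem 4 (Sieve Estimator).** *Assume C1–C3 and either C4 or C5. Let $m=m_n\to\infty$.*

1. $\|\widehat\beta-\beta_0\|_1=O_p\left(1/m+\log\log n/\log n\right)$.
2. *There is $c_1>0$ such that, if $m\log m\le c_1\log n$, the conclusions of Theorems 1 and 2 hold for $\widehat\beta$ with probability approaching one, under the respective conditions of those theorems.*

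*Proofs.* Appendix A.5. □

The rate $\log\log n/\log n$ is the minimax $L^1$ rate for the quantile function of a compactly supported variable observed with normal error (Wu and Yang, 2020). Under the conditions of Theorem 1 or Theorem 2(2), the number of cells needed to reach this rate has order $\log n/\log\log n$ on the cosine grid. On the equal grid it has order $(\log n/\log\log n)^2$.

To use the cosine grid, replace each mixture weight $1/J$ by $\tau_j-\tau_{j-1}$. For $J=9$ the interior knots are $0.030$, $0.117$, $0.250$, $0.413$ and their reflections about $1/2$.

## 5. Conclusion

In the settings studied here, the bias of the sieve likelihood is governed by the grid's mesh on the arcsine scale. An equal grid with $J$ cells has the same order of bias as a cosine grid with about $\sqrt J$ cells. In saturated designs, the loss takes the form of exact ties between neighboring coefficient vectors.

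Our results are asymptotic and concern global maximizers. Three cases remain open: the lower bound when a continuous regressor shifts the scale in a non-saturated design, non-saturated designs outside the location-scale class, and normal mixtures whose parameters are estimated.

## Appendix A. Proofs of Lemmas and Theorems

### A.1. Preliminaries

We use the following classical facts. See Borwein and Erdélyi (1995) and DeVore and Lorentz (1993) for (P1), (P3) and (P5), Mastroianni and Totik (2000) for (P2) and the last bound in (P4), and Akhiezer (1965, §2.5) for the first bound in (P4). Throughout, $p\in\mathcal P_N$ with $N\ge1$, $I$ is an interval of length at least $2$, and $\varphi(t)=\sqrt{1-t^2}$.

**(P1)** Markov's inequality gives $\|p'\|_I\le N^2\|p\|_I$. Nikolskii's inequality gives $\|p\|\le CN(\int_{-1}^1p^2)^{1/2}$. The absolute values of the coefficients of $p$ sum to at most $C^N\|p\|$.

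**(P2)** With integrals over $[-1,1]$, we have $\int|p'|\le CN^2\int|p|$ and $\int\varphi^2|p'|\le CN\int\varphi|p|$.

**(P3)** (Remez) If $|p|\le1$ on $I$ outside a set of length $\gamma\le1$, then $\|p\|_I\le e^{2N\sqrt\gamma}$. At distance $a$ from $I$, we have $|p|\le\|p\|_I\,e^{2N\sqrt a}$. Also, $T_k(1+a)\ge\frac12(1+\sqrt{2a})^k$ for $a\ge0$.

**(P4)** (Chebyshev–Markov) Suppose two probability measures $\mu,\nu$ have the same first $2k$ moments and $\nu$ has infinite support. Then

$$|F_\mu(t)-F_\nu(t)|\le\min\Big\{\int h^2d\nu:\ h\in\mathcal P_k,\ h(t)=1\Big\}.$$

If $\nu$ has a bounded density on $[-1,1]$ and $|t|\le1$, this minimum is at most $C(\varphi(t)/k+k^{-2})$, where $C$ depends only on the bound.

**(P5)** (Jackson) If the $k$th derivative of $\theta\mapsto\psi(\cos\theta)$ is bounded by $A$, then $\max_{[-1,1]}|\psi-p|\le C_kAN^{-k}$ for some $p\in\mathcal P_N$.

Each normal component of $f$, and hence $f$ itself, satisfies

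$$|f(y-z)|\le f(y)\exp\{C|z|(1+|y|+|z|)\},\qquad y\in\mathbb R,\ z\in\mathbb C.\tag{A.1}$$

Cauchy's estimate on the circle $|z|=\sqrt k$ then gives

$$|f^{(k)}(y)|\le C^k\sqrt{k!}\;e^{C\sqrt k\,|y|}f(y),\qquad k\ge1.\tag{A.2}$$

By (A.1), for $t\in B$ and $\mu$ on $B$, the ratio of any two densities of the form $f(y)$, $f(y-st)$ or $g_\mu(y|s)$ is at most $w(y)=e^{C(1+|y|)}$. Finally, $\int e^{a|y|}f(y)\,dy\le Ce^{Ca^2}$ for $a\ge0$.

### A.2. Lemmas and Theorem in Section 3.1

**Proof of Lemma 1.** (1) Choose $s$ at which the conditional Kullback–Leibler divergence is at most $K(\mu)$. Fix $r>0$ such that $|\mathbb Ee^{z\varepsilon}|\ge1/2$ for $|z|=r$. The squared Hellinger distance is at most the divergence, so Cauchy–Schwarz gives, on this circle,

$$\Big|\int e^{zst}\,d(\mu-\mu_0)\Big|\le2\int e^{r|y|}|g_\mu-g_0|\,dy\le C\sqrt{K(\mu)}.$$

By Cauchy's estimate, the $k$th moments differ by at most $Ck!(rs)^{-k}\sqrt{K(\mu)}$. By (P1), $|\int p\,d(\mu-\mu_0)|\le(CN)^NN^{-2N}\|p\|$, which proves the claim for large $N$.

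(2) Since $|\log(a/b)|\le|a-b|/\min(a,b)$, we have

$$|K(\mu)-K(\mu')|\le\mathbb E\int w\,|g_\mu-g_{\mu'}|\,dy .$$

Expand $t\mapsto f(y-st)$ to order $N$ about $0$. The polynomial part cancels. By (A.2), the remainder contributes at most $C^{N+1}\sqrt{(N+1)!}/(N+1)!\le N^{-N/3}$. □

**Proof of Lemma 2.** The density of $\mu_0$ is bounded above and below on $[-1,1]$. By (P1), its orthonormal polynomials satisfy $\|p_k\|\le Ck$ for $k\ge1$. Put

$$h=\sum_{k=1}^Np_k\int p_k\,d(\mu-\mu_0).$$

Lemma 1 gives $\|h\|\le CN^{3-N/2}\le N^{-2}$. Thus $\nu=(1+h)\mu_0$ is a probability measure with a bounded density, and it has the same first $N$ moments as $\mu$.

Apply (P4) with $k=\lfloor N/2\rfloor$, and use $\varphi^2\asymp F_0(1-F_0)$. This gives

$$|F_\mu-F_0|\le C\Big(\sqrt{F_0(1-F_0)}\big/N+N^{-2}\Big)$$

on $[-1,1]$, and hence on $\mathbb R$ by monotonicity.

Now $|\sqrt a-\sqrt b|\le\min\{|a-b|/\sqrt b,\ \sqrt{|a-b|}\}$. It follows that $\sqrt{F_\mu}-\sqrt{F_0}$ and $\sqrt{1-F_\mu}-\sqrt{1-F_0}$ are both $O(1/N)$. The point $(\sqrt{1-F},\sqrt F)$ lies on the unit circle at angle $\pi\vartheta(F)/2$, so the claim follows. □

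**Proof of Lemma 3.** *Quadrature.* Merge consecutive cells into blocks whose $\vartheta$-lengths lie in $[1/m,3/m]$. Let $I_l$ be the image of the closure of block $l$ under $q_0$, and let $a_l$ be its midpoint. Because $\tau=\sin^2(\pi\vartheta/2)$ and $q_0$ is bi-Lipschitz,

$$\mu_0(I_l)\asymp|I_l|\asymp\Delta(t):=\varphi(t)/m+m^{-2}\qquad\text{for } t\in I_l .$$

Take $N\le m$. Let $\mathcal V=\{P\in\mathcal P_N:\int P\,d\mu_0=0\}$, with norm $\int_{-1}^1\Delta|P'|$. For $\eta>0$ and $P\in\mathcal V$, define

$$t_l(P)=a_l+\tfrac12|I_l|\,\mathrm{clip}\big(P'(a_l)/\eta\big)\in I_l,$$

where clip is the projection onto $[-1,1]$. Let $\Phi(P)$ be the linear functional $p\mapsto\sum_l\mu_0(I_l)\,p(t_l(P))$ on $\mathcal V$. It depends continuously on $P$.

For $t\in I_l$ we have

$$P(t_l)-P(t)\ge P'(a_l)(t_l-t)-|I_l|\int_{I_l}|P''| .$$

If $|P'(a_l)|\ge\eta$, then $t_l$ is the endpoint of $I_l$ in the direction of $P'(a_l)$. So in every case

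$$\int_{I_l}P'(a_l)(t_l-t)\,d\mu_0\ge|I_l|^2\big(c|P'(a_l)|-C\eta\big).$$

Also, $|I_l||P'(a_l)|\ge\int_{I_l}|P'|-|I_l|\int_{I_l}|P''|$. Summing over $l$ gives

$$\Phi(P)(P)=\sum_l\int_{I_l}\{P(t_l)-P(t)\}\,d\mu_0\ \ge\ c\int\Delta|P'|-C\int\Delta^2|P''|-C\eta .$$

By (P2), $\int\Delta^2|P''|\le C(N/m)\int\Delta|P'|$. Choose $N=\lfloor c'm\rfloor$, with $c'$ and $\eta$ small. Then $\Phi(P)(P)>0$ on the unit sphere of $\mathcal V$.

Identify $\mathcal V$ with its dual by an inner product. The straight-line homotopy from $\Phi$ to the identity does not vanish on that sphere, so $\Phi$ has Brouwer degree one and has a zero $P$. The step function equal to $t_l(P)$ on block $l$ belongs to $\mathcal Q$ and matches $N$ moments. Lemma 1(2) now gives $K^*\le m^{-cm}$.

*Lower bound.* For any $q\in\mathcal Q$, the function $\vartheta(F_{\mu_q})$ jumps by at least $1/m$ at the value that $q$ takes on the cell of greatest $\vartheta$-length. The function $\vartheta(F_0)$ is continuous. By Lemma 2, $K(q)\le N^{-4N}$ therefore forces $N\le Cm$. Hence $K^*\ge m^{-C'm}$. □

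**Proof of Lemma 4.** Choose $k\asymp m$ such that $N=2k$ satisfies $m^{-am}\le N^{-4N}$. Write $\mu=\mu_q$. For $t=q(\tau)$ we have $F_\mu(t-)\le\tau\le F_\mu(t)$, so Lemma 2 gives $|F_0(t)-\tau|\le C/m$. Hence $|\mathrm{clip}(t)-q_0(\tau)|\le C/m$.

It remains to bound the values outside $[-1,1]$. Lemma 1 gives $\int T_k^2\,d\mu\le2$. By C3, each of the two extreme values of $q$ has mass at least $m^{-3}$, so $T_k^2\le2m^3$ there. By (P3), these values are within $C(\log m/m)^2$ of $[-1,1]$. □

**Proof of Lemma 5.** Let $q$ be a minimizer and let $\mu=\mu_q$. By Lemmas 3 and 4, every interval on which $q$ is constant has length at most $C/m$. This proves the lower bound.

For the upper bound, define the entire function

$$V(z)=\mathbb E\big[f(y-sz)/g_\mu(y|s)\big].$$

Let $t$ be a value of $q$ other than its smallest and largest. All the cells that share this value can be moved together in either direction. The derivative of $K$ along this move is $-\mu(\{t\})V'(t)$, so $V'(t)=0$. It therefore suffices to count the zeros of $V'$ in $B$.

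By $a-1\ge\log a$ and Lemma 3,

$$\int V\,d(\mu_0-\mu)=\mathbb E[g_0/g_\mu]-1\ge K(\mu)\ge m^{-Cm}.\tag{A.3}$$

Hence $|V'(t_0)|\ge m^{-Cm}/|B|$ at some $t_0\in B$. On the other hand, (A.1) gives

$$\max_{|z|\le2\sqrt m}|V(z)|\le e^{Cm}\,\mathbb E\,e^{C\sqrt m\,|y|}\le e^{C'm}.\tag{A.4}$$

By Cauchy's estimate, $|V'|\le e^{C'm}$ on the disc of radius $\sqrt m$ about $t_0$. Jensen's formula on this disc bounds the number of zeros of $V'$ in $B$ by

$$\frac{\log\big(e^{C'm}m^{Cm}|B|\big)}{\log(\sqrt m/|B|)}\le C''m.\qquad\square$$

**Proof of Theorem 1.** Each ray in C4 has positive probability, because $\mathbb E[x'x]$ is nonsingular. By C1, the multiples of $z_i$ that occur in $\mathcal X$ are bounded away from zero and infinity. Write $z_i\beta=a_i+b_iq$, with $a_i$ and $b_i$ chosen so that the true $q$ has range $[-1,1]$. On the ray $x=\tilde sz_i$, the variable $y-\tilde sa_i$ follows (3.1) with $s=\tilde sb_i$. The sieve is the product of the $d$ scalar sieves.

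Part 1 and the upper bound in part 3 now follow from Lemmas 3 and 4. Part 2 follows from Lemma 5, since $\beta_J$ jumps exactly where one of its $d$ monotone components does.

For the lower bound in part 3, note that an interval of length $a$ on which $q$ is constant contributes at least $ca^2$ to $\|q-q_0\|_1$. If $q$ is constant on each of $k$ disjoint intervals of total length at least $1/2$, Cauchy–Schwarz gives

$$\|q-q_0\|_1\ge c/k.\tag{A.5}$$

Apply this with $k\le Cm$. □

### A.3. Lemmas and Theorem in Section 3.2

**Proof of Lemma 6.** Let $\mu=\mu_q$, and suppose that $\|q-q_0\|_1\le c'/m$, with $c'$ to be chosen. We will deform $q$ within $\mathcal Q$ so that its moments move toward those of $\mu_0$.

By Lemma 3, we can choose $N\asymp m$ with $N^{-N/3}\le m^{-m}K^*$. Put $\xi=e^{-\kappa m/10}$. Fix a constant $\gamma\in(0,1/3]$ such that $2N\sqrt{3\gamma}<\kappa m/10$ and $I=[-1-\gamma,1+\gamma]\subset B$. By Lemma 4, $\mu$ is supported in $[-1-\gamma/2,1+\gamma/2]$.

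*Step 1.* We claim that

$$\int h^2d\mu\ge\xi^3\|h\|_I^2\qquad\text{for all }h\in\mathcal P_N.\tag{A.6}$$

Let $h\ne0$. By (P3), the set $\{t\in I:|h(t)|>\xi\|h\|_I\}$ has length at least $3\gamma$. Its intersection $E$ with $[-1,1]$ has length at least $\gamma$ and at most $N+1$ components.

Trim $\gamma/(4N+4)$ from both ends of each component. What remains has length at least $\gamma/2$, so it contains $q_0(u)$ with probability at least $c\gamma$. If $c'$ is small, Markov's inequality shows that $|q(u)-q_0(u)|\ge\gamma/(4N+4)$ with probability at most $c\gamma/2$. Thus $\mu(E)\ge c\gamma/2\ge\xi$ for large $m$, which proves (A.6).

*Step 2.* Let $H=\{h\in\mathcal P_{N-1}:\|h\|_I\le\xi^4\}$. For $h\in H$, define $Th\in\mathcal P_{N-1}$ by requiring, for all $p\in\mathcal P_N$,

$$\int p'\,Th\,d\mu=\xi^8\int p\,d(\mu_0-\mu)-\int\{p(t+h(t))-p(t)-p'(t)h(t)\}\,d\mu .$$

The right side is a linear functional of $p'$. By (A.6), $T$ is therefore well defined and continuous. Taking $p'=Th$ and using (P1) gives

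$$\xi^3\|Th\|_I^2\le(|I|+N^2)\,\xi^8\,\|Th\|_I .$$

So $T$ maps $H$ into itself for large $m$, and by Brouwer's theorem it has a fixed point $h$.

Since $\|h'\|_I\le N^2\xi^4<1$, the function $q+h(q)$ belongs to $\mathcal Q$. The fixed-point equation says that its law has the same first $N$ moments as $(1-\xi^8)\mu+\xi^8\mu_0$. Lemma 1(2) and the convexity of $K$ in $\mu$ now give

$$K^*\le(1-\xi^8)K(q)+m^{-m}K^*\le(1-\xi^8+\xi^{10}+m^{-m})K^*<K^*,$$

a contradiction. □

**Proof of Lemma 7.** Rescale so that $f$ is the standard normal density $\phi$. Let $H_j$ be the monic Hermite polynomials. Write $\mu=\mu_{q^*}$, $K^*=K_{\bar s}(q^*)$ and $d_j=\int t^j\,d(\mu-\mu_0)$. The Hermite expansion gives

$$S(s):=\int\frac{\{g_\mu(y|s)-g_0(y|s)\}^2}{\phi(y)}\,dy=\sum_{j\ge1}\frac{d_j^2s^{2j}}{j!}.$$

The nonnegative function $g_0\log(g_0/g_\mu)-g_0+g_\mu$ integrates to $K_s(q^*)$. It lies within a factor $2w$ of $(g_\mu-g_0)^2/\phi$. Split both integrals at $|y|=m^{2/3}$. The tails contribute at most $e^{-cm^{4/3}}$, which is less than $e^{-m}K^*$ by Lemma 3. Hence

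$$K_s(q^*)\le e^{Cm^{2/3}}S(s)+e^{-m}K^*,\qquad S(\bar s)\le e^{Cm^{2/3}}K^*.\tag{A.7}$$

It therefore suffices to show that $S(s)\le e^{-cm}S(\bar s)$.

Work at scale $\bar s$, and put

$$\chi=S(\bar s)^{1/2},\qquad W(t)=\int\phi(y-\bar st)\,\frac{g_0-g_\mu}{g_\mu}\,dy=V(t)-1 .$$

By (A.2) and Cauchy–Schwarz, $|W^{(l)}|\le C^l\sqrt{l!}\,\chi$ on $B$ for $l\ge1$.

By Lemma 5 and its proof, $W'$ has at least $2k$ distinct zeros in $B$, for some $k\asymp m$. By Rolle's theorem, $W^{(l)}$ has at least $k$ distinct zeros for $1\le l\le k/2$. The remainder formula for Lagrange interpolation then gives

$$\max_B|W^{(l)}|\le\frac{|B|^k}{k!}\,C^{k+l}\sqrt{(k+l)!}\;\chi\le m^{-cm}\chi .$$

The final bound also holds for $l=0$, because $\int W\,d\mu=0$.

Next use the identity $H_j(y)=\sum_l\binom jl(\bar st)^{j-l}H_l(y-\bar st)$. It gives

$$\bar s^{\,j}d_j=\int H_j\,(g_\mu-g_0)\,dy=-\sum_{l=0}^j\binom jl\bar s^{\,j-2l}\int t^{j-l}\,W^{(l)}(t)\,d\mu(t).$$

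Thus $|d_j|\le C^jm^{-cm}\chi$ for $j\le k/2$. These terms contribute at most $Cm^{-2cm}\chi^2$ to $S(s)$. When $s\le\rho\bar s$, the terms with $j>k/2$ contribute at most $\rho^k\chi^2$. □

**Proof of Theorem 2.** By C1, $q_0$ is bi-Lipschitz and $s(x)=x\beta_S$ lies in a compact subset of $(0,\infty)$. For $\beta\in\Omega$, put $q_x=(x\beta-x\beta_L)/s(x)$. For a sufficiently large fixed $B$, all these functions belong to $\mathcal Q$, and

$$K(\beta)=\mathbb E\,K_{s(x)}(q_x).$$

Conversely, if $q\in\mathcal Q$ has values within $C/m$ of $[-1,1]$ and $m$ is large, then $\beta_L+\beta_Sq\in\Omega$.

(1) The quadrature of Lemma 3, with Lemma 1(2), gives the upper bound on $K(\beta_J)$. The lower bound in Lemma 3, applied at each $x$, gives the lower bound.

Choose $d$ linearly independent points of $\mathcal X$. Take neighborhoods so small that any selection of one point from each has determinant bounded away from zero. Each neighborhood has positive probability, so it contains an $x\in\mathcal X$ with $K_{s(x)}(q_x)\le CK(\beta_J)$. Lemma 4 gives $\|x(\beta_J-\beta_0)\|_\infty\le C/m$ at these $d$ points. This proves the bound on $\|\beta_J-\beta_0\|_\infty$.

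(2) Let $P_*=\Pr(s(x)=\bar s)$. Let $q^*$ minimize $K_{\bar s}$, with minimum $K^*$. By Lemma 4, $\beta_L+\beta_Sq^*\in\Omega$, so Lemma 7 gives

$$K(\beta_J)\le(P_*+e^{-\kappa m})K^*.\tag{A.8}$$

Hence some $x\in\mathcal X$ with $s(x)=\bar s$ has $K_{\bar s}(q_x)\le(1+e^{-\kappa m/2})K^*$. Lemma 6 gives $\|q_x-q_0\|_1\ge c/m$. Since $\mathcal X$ is bounded, the result follows. □

### A.4. Theorem in Section 3.3

**Proof of Theorem 3.** Fix a design point and rescale so that $y=q_0(u)+\sigma_0Z$, with $Z$ standard normal. Let $(q,\sigma)$ be the corresponding part of the maximizer. Write $\mu=\mu_q$, let $g$ be the fitted density, and let $K=\int g_0\log(g_0/g)$. Put

$$\delta=\sigma^2-\sigma_0^2,\qquad\eta=|\delta|^{1/2},\qquad N=\lceil J^{1/2+\alpha}\rceil,$$

where we may assume $\alpha<1/4$.

Both sieves approximate $\beta_0$ uniformly, so $K\to0$. Every limit point of $(\mu,\sigma)$ then satisfies $\mu*\mathcal N(0,\sigma^2)=\mu_0*\mathcal N(0,\sigma_0^2)$. Both mixing laws have compact support, so $\delta\to0$.

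Steps 1–3 show that $K>N^{-4N}$ for large $J$. Suppose otherwise. Let $(\mu_1,\mu_2)$ be $(\mu_0,\mu)$ if $\delta\ge0$, and $(\mu,\mu_0)$ if $\delta<0$. Let $\tilde\mu_2=\mu_2*\mathcal N(0,\eta^2)$. The true and fitted densities are the convolutions of $\mu_1$ and $\tilde\mu_2$, in some order, with one normal density. The proof of Lemma 1(1) therefore gives

$$\Big|\int p\,d(\mu_1-\tilde\mu_2)\Big|\le N^{-N/2}\|p\|,\qquad p\in\mathcal P_N.\tag{A.9}$$

*Step 1: the variance and the endpoints are nearly correct.* Let $b_i$ be the right endpoint of the support of $\mu_i$. Each $\mu_i$ gives mass at least $cN^{-4}$ to $[b_i-N^{-2},b_i]$. For $\mu$ this holds because $q$ is affine on the last cell and $J\le N^2$.

For $k\le N/2$ and $b\in B$, let $p_{k,b}(t)=T_k(1+(t-b)/|B|)^2$. The right side of (A.9) is at most one for this polynomial. By (P3), it has the following properties:

* If $t\in B$ and $t\le b$, then $p_{k,b}(t+v)\le e^{Ck\sqrt{|v|}}$ for all real $v$.
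* It increases to the right of $b$, and $p_{k,b}(b+v)\ge\frac14e^{ck\sqrt v}$ for $0\le v\le|B|$.

First take $b=b_2$ and $k=\lfloor(\eta+N^{-2})^{-1/2}/2\rfloor$. Then $\int p_{k,b}\,d\tilde\mu_2\le C$, and hence $\int p_{k,b}\,d\mu_1\le C$. The mass of $\mu_1$ near $b_1$ forces

$$b_1-b_2\le C_1(\eta+N^{-2})\log^2N .$$

Next take $b=b_1$ and $k=\lfloor N/2\rfloor$. Then $\int p_{k,b}\,d\mu_1\le1$, so

$$\mathbb E\int p_{k,b}(t+\eta Z)\,d\mu_2(t)\le2 .$$

Restricting to $t\ge b_2-N^{-2}$ and $Z\ge0$ gives $b_2-b_1\le CN^{-2}\log^2N$.

If $\eta\ge N^{-2}$, restrict instead to $t\ge b_2-N^{-2}$ and $Z\ge2C_1\log^2N+2$. This event has probability at least $e^{-C\log^4N}$, and on it $t+\eta Z\ge b_1+\eta$. Thus in every case

$$N\sqrt\eta\le C\log^4N .$$

The same argument applies at the left endpoints. For large $J$, it follows that $\eta\le J^{-1-3\alpha/2}$, and that the endpoints of the support of $\mu$ are within $J^{-1-3\alpha/2}$ of $\pm1$.

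*Step 2: smooth test functions at scale $1/J$.* Let $\Psi$ be a fixed $C^\infty$ function that is constant on $(-\infty,0]$ and vanishes for large arguments. Put

$$\psi(t)=\Psi(J(t+1)),\qquad\omega=J^{-1-\alpha},\qquad I=[-1-\omega,1+\omega].$$

On $[-\pi,\pi]$, the function $\theta\mapsto\psi(-(1+\omega)\cos\theta)$ vanishes unless $|\theta|\le CJ^{-1/2}$. By the chain rule, its $k$th derivative is $O(J^{k/2})$. By (P5) with $k>3/\alpha$, some $p\in\mathcal P_N$ satisfies $\max_I|p-\psi|\le J^{-3}$.

Let $t$ be in the support of $\mu_2$. If $|Z|\le J^{\alpha/2}/2$, then $|\eta Z|\le\omega/2$ and $t+\eta Z\in I$. For every $Z$, (P3) gives

$$|p(t+\eta Z)|\le C\exp\big(C\sqrt{|Z|}\log^4N\big).$$

The event $|Z|>J^{\alpha/2}/2$ therefore contributes $O(J^{-3})$. By (A.9),

$$\int\psi\,d\mu_1-\mathbb E\int\psi(t+v)\,d\mu_2(t)=O(J^{-3}),\tag{A.10}$$

where $v=\eta Z\,1\{|Z|\le J^{\alpha/2}/2\}$ satisfies $|v|\le\omega=o(1/J)$. The estimates in Step 3 hold uniformly over translates of $\psi$ by at most $\omega$. They therefore apply whichever measure is $\mu_2$.

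*Step 3: the first cell gives a contradiction.* Choose a constant $a>0$ with $F_0(-1+4a/J)\le1/(2J)$. Take $0\le\Psi\le1$, equal to one on $(-\infty,2a]$ and zero on $[3a,\infty)$.

Suppose $q\le-1+a/J$ on the whole first cell. Then the translates of $\psi$ have integral at least $1/J$ under $\mu$ and at most $1/(2J)$ under $\mu_0$. This contradicts (A.10). By Step 1, this settles the step sieve.

For the linear sieve, it follows that $q(1/J)>-1+a/J$. So $\mu$ has constant density on $(-1+\omega,-1+a/J)$. Now take $\Psi$ supported in $[a/3,2a/3]$, with $\int\Psi=0$ and $\int u\Psi(u)\,du=1$. The translates of $\psi$ have integral zero under $\mu$. Under $\mu_0$ they have integral $J^{-2}\{F_0''(-1)+o(1)\}$, where the one-sided derivative is

$$F_0''(-1)=-q_0''(0)/q_0'(0)^3\ne0 .$$

This again contradicts (A.10). Hence $K>N^{-4N}$.

*Step 4: counting zeros.* Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put $V(z)=\int\phi_\sigma(y-z)\,(g_0/g)\,dy$. As in (A.4), $|V(z)|\le Ce^{C|z|^2}$, uniformly over $\sigma\in\Sigma$. Also $\int V\,d\mu=1$, so $V=1$ somewhere in $B$.

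Choose $\zeta\in\mathbb C$ with $\zeta^2=-\delta$. For small $|\delta|$, a Gaussian integral gives $\phi_{\sigma_0}(y-t)=\mathbb E\,\phi_\sigma(y-t-\zeta Z)$. Fubini's theorem applies because $\zeta\to0$, and so

$$\mathbb E\int\{V(t+\zeta Z)-1\}\,d\mu_0(t)=\int g_0^2/g\,dy-1\ge K>N^{-4N}.$$

Let $A=C\sqrt{N\log N}$ with $C$ large. The event $|Z|>A$ contributes at most $N^{-4N}/2$ in absolute value. Hence $|V-1|\ge N^{-4N}/2$ somewhere in the disc $|z|\le A$. It follows that $|V'(z_0)|\ge N^{-5N}$ for some $|z_0|\le A$. Jensen's formula about $z_0$, with radii $2A$ and $4A$, shows that $V'$ has at most $CN\log N$ zeros in $B$.

*Step 5: conclusion.* For the step sieve, the first-order conditions in the proof of Lemma 5 bound the number of jumps by $CN\log N$.

For the linear sieve, let $r_j$ be the continuous function that rises linearly from zero to one over cell $j$ and is constant elsewhere. Suppose $q$ is nonconstant on cells $j<j'$. Small perturbations of either sign in the direction $r_j-r_{j'}$ are feasible, so

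$$\int_0^1V'(q)\,(r_j-r_{j'})\,d\tau=0 .$$

The weight $r_j-r_{j'}$ is positive on $(\tau_{j-1},\tau_{j'})$ and zero elsewhere. So $V'$ has a zero in $(q(\tau_{j-1}),q(\tau_{j'}))$. Grouping the nonconstant cells into consecutive pairs gives disjoint intervals of this kind. Hence there are at most $CN\log N$ such cells.

In both cases (A.5) gives $\|q-q_0\|_1\ge c/(N\log N)$. Sum the counts over the $d$ design points. Since $\alpha$ was arbitrary, the theorem follows. □

### A.5. Lemma and Theorem in Section 4

**Proof of Lemma 8.** The values of $\beta_0$ and of every sieve element lie in the compact set $\{b:|xb|\le R\text{ for all }x\in\mathcal X\}$. For such $b$, put $\ell_b=f(y-xb)/f(y)$. By (A.1), $1/w\le\ell_b\le w$ for a function $w$ of the form used above. Moreover,

$$\log\{g(y|x,\beta)/f(y)\}=\log\int_0^1\ell_{\beta(u)}\,du .$$

The logarithm is $w$-Lipschitz on $[1/w,\infty)$ and vanishes at one. Let $e_i$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and convexity give

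$$\mathbb E\sup_\beta|K_n-K|\le C\,\mathbb E\sup_b\Big|\frac1n\sum_{i=1}^ne_i\,w(y_i)\{\ell_b(x_i,y_i)-1\}\Big| .$$

The last class is Lipschitz in the finite-dimensional parameter $b$, with a square-integrable Lipschitz coefficient. Dudley's entropy bound shows that the right side is $O(n^{-1/2})$. □

**Proof of Theorem 4.** By Lemma 8, with probability approaching one, $\sup|K_n-K|\le n^{-1/3}$. On this event,

$$K(\widehat\beta)\le K(\beta_J)+2n^{-1/3}.$$

(1) Apply Lemma 2 with $N=\lfloor c\min\{m,\log n/\log\log n\}\rfloor$ and $c$ small. Under C4, apply it on each ray. Under C5, apply it at $d$ design points chosen as in the proof of Theorem 2. The result follows from $\|q-q_0\|_1=\int_B|F_{\mu_q}-F_0|$.

(2) Choose $c_1$ so small that the lower bounds $m^{-Cm}$ in Lemma 3 and Theorems 1 and 2 are at least $n^{-1/4}$. Since $m=o(\log n)$, we then have $n^{-1/3}=o(e^{-\kappa m}m^{-Cm})$ for every fixed $\kappa$.

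The bounds on $K(\beta_J)$ therefore hold for $K(\widehat\beta)$ with adjusted constants. So does (A.8), under its conditions. The proof of Theorem 2 and the uniform bound in Theorem 1 use nothing else about $\beta_J$. The uniform bound also gives the lower bound on the number of values.

It remains to bound the number of values from above under C4. On each ray, repeat the proof of Lemma 5 with $\mathbb E$ replaced by the average over the observations on that ray. The first-order conditions are unchanged. Inequality (A.3) holds with probability approaching one, by Lemma 8 applied to that subsample. Inequality (A.4) holds with probability approaching one, by Markov's inequality after increasing $C'$. Thus $\widehat\beta$ takes at most $Cm$ values, and (A.5) gives the lower bound on its error. □
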